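\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[top=2.8cm, bottom=2.8cm, left=2.6cm, right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\blk}{\texttt{blkdiag}}

\begin{document}

\title[Optimal Block Diagonal Preconditioning of Multiple Saddle-Point Matrices]{A Decay Length Determines, up to Absolute Constants, the Optimal Block Diagonal Preconditioning of a Multiple Saddle-Point Matrix}
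\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cA$ be a nonsingular symmetric matrix whose diagonal blocks $\pm A_k$ are semidefinite, alternate in sign, and are coupled along a path or a tree. For each such matrix we determine, up to absolute constants, the best condition number that symmetric positive definite block diagonal preconditioners can produce, and the least number of MINRES steps in which one of them halves the preconditioned residual for all right-hand sides. Both are of the order of the length $\ell$ over which $\cD^{1/2}\cA^{-1}\cD^{1/2}$ decays, where $\cD=\blk(A_k)$. For block tridiagonal matrices with positive definite Schur complements, this order is attained by an explicit, deliberately inexact Schur complement preconditioner. If the backward Schur complements are positive definite too, it is built in two sweeps, and relative errors of size $1/(1000\,\ell)$ at every step of both sweeps are harmless, whatever the number of blocks.
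\end{abstract}

\maketitle

\section{Introduction}
Let $\cA x=b$ be a nonsingular linear system with the multiple saddle-point structure
\begin{equation}\label{eq:A}
\cA=\begin{bmatrix}
A_0 & B_1^T & & \\
B_1 & -A_1 & \ddots & \\
 & \ddots & \ddots & B_N^T\\
 & & B_N & (-1)^NA_N
\end{bmatrix},
\end{equation}
where $N\ge1$ and every $A_k\in\R^{n_k\times n_k}$ is symmetric positive semidefinite. Its standard block diagonal preconditioner is
\[
\cP_D=\blk(S_0,\dots,S_N),\qquad S_0=A_0,\qquad S_k=A_k+B_kS_{k-1}^{-1}B_k^T .
\]
It requires the Schur complements $S_k$ to be symmetric positive definite (SPD), as they are when $A_0$ is SPD and each $B_k$ has full row rank. In computations the recursion is carried out approximately:
\begin{equation}\label{eq:inexact}
\cP=\blk(\wh S_0,\dots,\wh S_N),\qquad \wt S_0=A_0,\qquad \wt S_k=A_k+B_k\wh S_{k-1}^{-1}B_k^T,\qquad \wh S_k\approx\wt S_k .
\end{equation}

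The analysis of $\cP_D$ for $N=1$ is classical \cite{MGW}, and the cases $N=2,3$ are treated in \cite{BG,PP}. For arbitrary $N$, Sogn and Zulehner \cite{SZ} bound the condition number of $\cP_D^{-1}\cA$ by
\begin{equation}\label{eq:SZ}
\cos\frac{\pi}{2N+3}\Big/\sin\frac{\pi}{4N+6}\ \sim\ \frac{4N}{\pi},
\end{equation}
with equality when $A_1,\dots,A_N$ vanish. Inclusion intervals for the eigenvalues are given in \cite{BMPP}, along with a perturbation bound for \eqref{eq:inexact} that excludes the origin when the relative errors are below a threshold of order $1/N$. Bergamaschi, Mart\'inez and Pilotto \cite{BMP} allow errors of any size, and enclose the spectrum by the zeros of recursively defined polynomials. The block diagonal norms in which \eqref{eq:A} is well posed are characterized implicitly in \cite{BSZ}. Arrow-shaped and tree-shaped couplings are studied in \cite{BB,HHPP}.

The present work starts from \cite{BMP}, where the dependence of the eigenvalue bounds on the approximations alternates in sign from one block to the next. This suggests that errors of the right sign may be useful, and raises a question that the results above leave open. \emph{For the matrix at hand, how good can a block diagonal preconditioner be, and which one achieves this?} In particular, one would like to know when the deterioration with $N$ is a property of $\cA$, and when it is caused by the choice of $\cP_D$.

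We answer the question up to absolute constants. Let $\kappa_*$ be the infimum of the condition numbers over all SPD block diagonal preconditioners. Let $m_*$ be the least number of MINRES steps in which one of them halves the preconditioned residual for every right-hand side. Let $\ell\in[1,N]$ be the decay length of $\cD^{1/2}\cA^{-1}\cD^{1/2}$, where $\cD=\blk(A_0,\dots,A_N)$; see Definition \ref{def:ell}. Theorem \ref{thm:main} states that
\begin{equation}\label{eq:main}
\ell/7\ \le\ m_*\ \le\ 3\kappa_*\ \le\ 603\,\ell
\end{equation}
for every nonsingular matrix \eqref{eq:A}, and for its analogue on any tree. No assumption is made on ranks, block sizes or Schur complements. Thus a family of such systems admits block diagonal preconditioners with uniformly fast MINRES convergence exactly when its decay lengths are bounded.

For the matrix \eqref{eq:A} with SPD Schur complements, Theorem \ref{thm:explicit} shows that the order $\ell$ is attained within the class \eqref{eq:inexact}. It suffices to move each $\wt S_k$, by a relative amount of order $1/\ell$, towards the Schur complement that arrives from the other end of the chain. The new recursion tolerates further errors of order $1/\ell$. For example, if $A_1,\dots,A_N$ vanish, its condition number is bounded independently of $N$, even with small errors of fixed size. On the same matrices $\cP_D$ gives linear growth, and \eqref{eq:inexact} can give exponential growth. Our constants are large and have not been optimized, so for small $N$ the bound \eqref{eq:SZ} is numerically smaller than our upper bounds.

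For SPD matrices, the near optimality of (block) Jacobi scaling is due to van der Sluis and Demmel \cite{vdS,Demmel}. For general matrices an optimal scaling can be computed from linear matrix inequalities \cite{BM,Qu}. It is well known that good conditioning forces the inverse of a banded matrix to decay \cite{DMS}, and this has been developed for graph-structured optimality systems in \cite{SAZ}. The last inequality in \eqref{eq:main} is a converse: decay forces good conditioning after a block diagonal scaling. We are not aware of an earlier converse of this kind.

Section \ref{sec:ell} defines the decay length. Section \ref{sec:lower} proves the lower bound in \eqref{eq:main}, and Section \ref{sec:upper} the upper bounds. Section \ref{sec:explicit}, which is independent of Section \ref{sec:upper}, constructs the explicit preconditioner. Section \ref{sec:examples} compares it with $\cP_D$ and gives examples, and Section \ref{sec:end} concludes.

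\section{The decay length of a multiple saddle-point matrix}\label{sec:ell}
Fix a tree with vertices $0,\dots,N$ and root $0$. Let $d(\cdot,\cdot)$ be the distance between vertices, or between sets of vertices, and put $s_k=(-1)^{d(0,k)}$.

\begin{definition}\label{def:msp}
A multiple saddle-point matrix on the tree is a nonsingular symmetric block matrix $\cA=(\cA_{jk})\in\R^{n\times n}$ such that $\cA_{kk}=s_kA_k$ with $A_k\succeq0$, and $\cA_{jk}=0$ whenever $d(j,k)>1$.
\end{definition}

A path gives \eqref{eq:A} and a star gives the arrow shape. Sections \ref{sec:ell}--\ref{sec:upper} apply to any tree. We write $\|\cdot\|$ for the Euclidean and spectral norms, and set
\[
J=\blk(s_kI),\qquad \cD=\blk(A_k),\qquad \cK=\cD^{1/2}\cA^{-1}\cD^{1/2},\qquad \cR=2\cK-J .
\]
The submatrix of $\cK$ with block rows in $U$ and block columns in $V$ is denoted by $\cK_{UV}$.

A \emph{preconditioner} will always be an SPD block diagonal matrix $\cP$, partitioned like $\cA$. We put
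\[
\cQ=\cP^{-1/2}\cA\cP^{-1/2},\qquad \kappa(\cP)=\|\cQ\|\,\|\cQ^{-1}\| .
\]
Let $m(\cP)$ be the least $m$ such that the residuals of preconditioned MINRES, in exact arithmetic, satisfy $\|r_m\|_{\cP^{-1}}\le\frac12\|r_0\|_{\cP^{-1}}$ for every $r_0$. Then $\kappa_*=\inf_\cP\kappa(\cP)$ and $m_*=\min_\cP m(\cP)$.

\begin{lemma}\label{lem:refl}
The symmetric matrix $\cR$ satisfies $\cR^2=I$. In particular, $\|\cK_{UV}\|\le1/2$ for disjoint $U,V$. For any preconditioner, the block diagonal matrix $\cE=\cD^{1/2}\cP^{-1/2}$ satisfies
\[
\cK=\cE\cQ^{-1}\cE^T,\qquad \|\cE\cQ^{-1}\|^2\le\|\cQ^{-1}\| .
\]
\end{lemma}

\begin{proof}
Adjacent vertices have opposite signs, so $J\cA+\cA J=2\cD$. Hence $\cA^{-1}J+J\cA^{-1}=2\cA^{-1}\cD\cA^{-1}$. Multiplying on both sides by $\cD^{1/2}$ gives $\cK J+J\cK=2\cK^2$, which is $\cR^2=I$. For disjoint sets, $\cK_{UV}=\cR_{UV}/2$. Multiplying by $\cP^{1/2}$ instead gives $\cQ^{-1}J+J\cQ^{-1}=2\cQ^{-1}\cE^T\cE\cQ^{-1}$, and the last claim follows by taking norms.
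\end{proof}

\begin{definition}\label{def:ell}
The decay length of $\cA$ is the smallest $\ell\ge1$ such that
\[
\|\cK_{UV}\|\le 2^{-d(U,V)/\ell}\qquad\text{for all disjoint nonempty sets of vertices } U,V .
\]
\end{definition}

By Lemma \ref{lem:refl}, $\ell$ is at most the diameter of the tree. It measures how far a load is felt: if $b=\cD^{1/2}v$ with $v$ supported in $V$, then the solution satisfies $\sum_{k\in U}x_k^TA_kx_k\le4^{-d(U,V)/\ell}\|v\|^2$. A block diagonal congruence of $\cA$ changes $\cK$ only by a block diagonal orthogonal similarity, and so leaves $\ell$ unchanged.

\section{A lower bound for all block diagonal preconditioners}\label{sec:lower}
We use polynomial approximation of the inverse, as in \cite{DMS}. A direct application would bring in a factor $\kappa(\cP)$, which may be arbitrarily large even when MINRES converges quickly. The following lemma removes this factor.

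\begin{lemma}\label{lem:poly}
Let $\Sigma\subset\R\setminus\{0\}$ be finite and nonempty, and let $\delta=\min_{\lambda\in\Sigma}|\lambda|$. Suppose that a polynomial $p$ of degree at most $m$ satisfies $p(0)=1$ and $|p|\le1/2$ on $\Sigma$. Then there is a complex polynomial $\omega$ of degree less than $m$ with $\omega(0)=1$ and $|\lambda\,\omega(\lambda)|\le10\delta$ on $\Sigma$.
\end{lemma}

\begin{proof}
After dividing $\Sigma$ by an element of least modulus, we may assume that $\delta=1\in\Sigma$. Write $p(\lambda)=\prod_j(1-u_j\lambda)$. Replacing each $u_j$ by its real part does not increase $|p|$ on $\R$, so we may take the $u_j$ real.

If some $u_j>1/2$, let $z=2\mathrm i$; then $|p(z)|^2=\prod_j(1+4u_j^2)\ge2$. Otherwise let $z=(-1+\mathrm i\sqrt7)/2$. For $u\le1/2$ we have
\[
|1-uz|^2(1-u)=(1+u+2u^2)(1-u)=1+u^2(1-2u)\ge1,
\]
so that $|p(z)|^2\ge1/p(1)\ge2$. In both cases $|\lambda z/(z-\lambda)|\le|z|^2/\operatorname{Im}z\le2$ for real $\lambda$. The polynomial
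\[
\omega(\lambda)=\frac{z}{z-\lambda}\cdot\frac{p(z)-p(\lambda)}{p(z)-1}
\]
therefore satisfies $\omega(0)=1$ and $|\lambda\,\omega(\lambda)|\le2(\sqrt2+\frac12)/(\sqrt2-1)<10$ on $\Sigma$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\cA$ be as in Definition \ref{def:msp}. Every preconditioner satisfies $m(\cP)\ge\ell/7$.
\end{theorem}

\begin{proof}
Let $m=m(\cP)$. For a real symmetric matrix it is known \cite{GG} that
\[
\max_{\|r\|=1}\ \min_p\|p(\cQ)r\|=\min_p\ \max_{\lambda\in\sigma(\cQ)}|p(\lambda)| ,
\]
where $p$ ranges over the real polynomials of degree at most $m$ with $p(0)=1$. Hence one such $p$ has $|p|\le1/2$ on $\sigma(\cQ)$. Take $\omega$ from Lemma \ref{lem:poly}, with $\Sigma=\sigma(\cQ)$ and $\delta=1/\|\cQ^{-1}\|$.

For an integer $h\ge0$, the polynomial $f=(1-\omega p^h)/\lambda$ has degree less than $(h+1)m$. By Lemma \ref{lem:refl},
\[
\|\cK-\cE f(\cQ)\cE^T\|=\big\|\cE\cQ^{-1}\cdot\cQ\,\omega(\cQ)p(\cQ)^h\cdot\cQ^{-1}\cE^T\big\|\le10\cdot2^{-h}.
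\]
Let $U,V$ be disjoint sets at distance $d$. If $d\ge7m$, choose $h=\lfloor d/m\rfloor-1$. Then $f$ has degree less than $d$, so $(\cE f(\cQ)\cE^T)_{UV}=0$ and
\[
\|\cK_{UV}\|\le40\cdot2^{-d/m}\le2^{-d/(7m)} .
\]
If $d<7m$, then $\|\cK_{UV}\|\le1/2\le2^{-d/(7m)}$. Thus $\ell\le7m$.
\end{proof}

\section{Bounds for the optimal condition number}\label{sec:upper}
In this section $x,y,v,w$ denote $n\times n$ matrices, $y_k\in\R^{n_k\times n}$ is the $k$th block row of $y$, and $\|\cdot\|_F$ is the Frobenius norm. We first show that, if no good preconditioner exists, then $\cA$ becomes singular when its blocks are given matrix coefficients close to the identity. This is a form of the duality between scalings and structured perturbations known in robust control; see, e.g., \cite{Shamma}.

\begin{lemma}\label{lem:dual}
Let $\kappa>1$, and suppose that no preconditioner has $\kappa(\cP)\le\kappa$. Then there are $y\neq0$ and matrices $\Omega_{jk}\in\R^{n\times n}$ with $\|\Omega_{jk}-I\|\le1/\kappa$ such that
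\begin{equation}\label{eq:null}
\sum_j\cA_{kj}\,y_j\,\Omega_{jk}=0,\qquad k=0,\dots,N .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that symmetric block diagonal matrices $X,Y$ satisfy
\begin{equation}\label{eq:lmi}
X\prec\cA Y\cA\prec\kappa^2X .
\end{equation}
Then both are SPD, and inversion gives $Y^{-1}\prec\cA X^{-1}\cA\prec\kappa^2Y^{-1}$. The matrix geometric mean $\#$ is symmetric and monotone, and commutes with inversion and with congruences \cite[Chapter 4]{Bhatia}. Taking the mean of the two chains of inequalities shows that the preconditioner $\cP=X\#Y^{-1}$ satisfies $\cP\preceq\cA\cP^{-1}\cA\preceq\kappa^2\cP$. This means $I\preceq\cQ^2\preceq\kappa^2I$, which is excluded.

Hence the linear space of pairs $(\cA Y\cA-X,\ \kappa^2X-\cA Y\cA)$ contains no pair of SPD matrices. By the separation theorem, it is orthogonal to a nonzero pair of positive semidefinite matrices, which we write as $(yy^T,\ \kappa^{-2}xx^T)$. Varying $X$ and $Y$ gives
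\[
y_ky_k^T=x_kx_k^T,\qquad (\cA y)_k(\cA y)_k^T=\kappa^{-2}(\cA x)_k(\cA x)_k^T .
\]
Thus $y\ne0$, and there are orthogonal matrices $O_k,O_k'$ with $x_k=y_kO_k$ and $(\cA y)_k=\kappa^{-1}(\cA x)_kO_k'$. Take $\Omega_{jk}=I-\kappa^{-1}O_jO_k'$.
\end{proof}

Put $\nu=1/(200\ell)$. A family $X=(X_0,\dots,X_N)$ of invertible $n\times n$ matrices is called \emph{slowly varying} if $\|X_k^{-1}X_j-I\|\le\nu$ whenever $d(j,k)=1$. For such a family define a linear map $\cR^X$ by
\[
(\cR^Xw)_j=\sum_k\cR_{jk}\,w_k\,X_k^{-1}X_j .
\]
To estimate it we cut the tree into pieces of bounded size, as is done for quasi-local operators in \cite{ST}.

\begin{lemma}\label{lem:slow}
If $X$ is slowly varying, then $\|\cR^Xw-\cR w\|_F\le0.9\,\|w\|_F$ for all $w$.
\end{lemma}

\begin{proof}
Let $r=\lceil3\ell\rceil\le4\ell$ and $\mu=(1+\nu)^r<1.021$. Detach from its parent every vertex whose depth is a positive multiple of $r$. The resulting components, called cells, form a rooted tree. A pair of vertices $(j,k)$ has \emph{type} $(p,q)$ if the cells of $j$ and $k$ lie $p$ and $q$ generations below their lowest common ancestor cell $z$. The path from $j$ to $k$ meets $z$, so
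\begin{equation}\label{eq:dist}
d(j,k)\ge r\max\{p-1,0\}+r\max\{q-1,0\}.
\end{equation}
Write $\cR=\sum_{p,q\ge0}\cR^{pq}$, where $\cR^{pq}$ retains the blocks of type $(p,q)$. We claim that
\begin{equation}\label{eq:pq}
\|\cR^{pq}\|\le c_pc_q,\qquad\text{where } c_0=1 \text{ and } c_p=2\cdot8^{1-p}\text{ for }p\ge1 .
\end{equation}

For fixed $(p,q)$, different cells $z$ involve disjoint rows and disjoint columns, so it suffices to bound the part belonging to one $z$. If $p=q=0$, this part is a submatrix of the orthogonal matrix $\cR$. If exactly one of $p,q$ is zero, it has the form $2\cK_{UV}$, and \eqref{eq:pq} follows from \eqref{eq:dist} and Definition \ref{def:ell}. If $p,q\ge1$, color the children of $z$ independently red or blue with equal probabilities, and let descendants inherit the color. Keep only the blocks $(j,k)$ whose two vertices have different colors. The result is a direct sum of at most two matrices $2\cK_{UV}$, and has norm at most $2\cdot8^{2-p-q}$. Its expectation is one half of the part belonging to $z$. This proves \eqref{eq:pq}.

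Let $o$ be the top vertex of $z$. For a pair of type $(p,q)$, write
\[
X_k^{-1}X_j=(X_k^{-1}X_o)(X_o^{-1}X_j).
\]
Once the type is fixed, the first factor depends only on $k$ and the second only on $j$. Since $d(k,o)<(q+1)r$ and $d(o,j)<(p+1)r$, they differ from $I$ in norm by at most $\mu^{q+1}-1$ and $\mu^{p+1}-1$. So the type $(p,q)$ part of $\cR^X$ is $\cR^{pq}$, preceded and followed by maps within these distances of the identity. It differs from $\cR^{pq}$ by at most $(\mu^{p+q+2}-1)c_pc_q$ in operator norm. The sum of these bounds is $f(\mu)^2-f(1)^2$, where
\[
f(\mu)=\sum_{p\ge0}c_p\mu^{p+1}=\mu+\frac{16\mu^2}{8-\mu}.
\]
Finally, $f(\mu)^2-f(1)^2<3.412^2-3.285^2<0.9$.
\end{proof}

\begin{theorem}\label{thm:main}
Every multiple saddle-point matrix on a tree, as in Definition \ref{def:msp}, has a preconditioner with $\kappa(\cP)\le1+200\ell$. Moreover,
\[
\ell/7\le m_*\le3\kappa_*\le603\,\ell .
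\]
\end{theorem}

\begin{proof}
Let $\kappa=1+200\ell$ and suppose that no such preconditioner exists. Take $y$ and $\Omega_{jk}$ from Lemma \ref{lem:dual}, and note that $\|\Omega_{jk}^{\pm1}-I\|\le1/(\kappa-1)=\nu$.

We use the tree structure to remove the off-diagonal coefficients. Put $\Gamma_0=\Lambda_0=I$ and, if $k$ is a child of $j$, put $\Lambda_k=\Gamma_j\Omega_{jk}$ and $\Gamma_k=\Lambda_j\Omega_{kj}^{-1}$. Then
\begin{equation}\label{eq:gauge}
\Omega_{jk}=\Gamma_j^{-1}\Lambda_k\qquad\text{whenever } d(j,k)=1 .
\end{equation}
Define $v_k=y_k\Gamma_k^{-1}$, $a_k=A_k^{1/2}v_k$ and $a_k'=a_k\Gamma_k\Omega_{kk}\Lambda_k^{-1}$. Multiplying \eqref{eq:null} on the right by $\Lambda_k^{-1}$ gives
\begin{equation}\label{eq:va}
\cA v=\cD^{1/2}J(a-a'),\qquad\text{and hence}\qquad a=\cK J(a-a') .
\end{equation}
Now set
\[
(\xi_k,\zeta_k,X_k,Y_k)=\begin{cases}(a_k,a_k',\Gamma_k,\Lambda_k)&\text{if } s_k=1,\\ (a_k',a_k,\Lambda_k,\Gamma_k)&\text{if } s_k=-1.\end{cases}
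\]
By \eqref{eq:gauge}, $X$ and $Y$ are slowly varying. Since $\xi-\zeta=J(a-a')$ and $\xi+\zeta=a+a'$, equation \eqref{eq:va} says that $\cR(\xi-\zeta)=\xi+\zeta$. As $\cR^2=I$, also $\cR(\xi+\zeta)=\xi-\zeta$. Therefore $\cR\xi=\xi$ and $\cR\zeta=-\zeta$.

Put $\xi_k'=\xi_kX_k$ and $\zeta_k'=\zeta_kY_k$. Then $\cR^X\xi'=\xi'$ and $\cR^Y\zeta'=-\zeta'$. Moreover $\zeta_k'=\xi_k'\Omega_{kk}^{s_k}$, so $\|\zeta'-\xi'\|_F\le\nu\|\xi'\|_F$. Lemma \ref{lem:slow} gives
\[
(2-\nu)\|\xi'\|_F\le\|\xi'+\zeta'\|_F=\|\cR^X\xi'-\cR^Y\zeta'\|_F\le\big(\nu+0.9(2+\nu)\big)\|\xi'\|_F .
\]
Since $\nu\le1/200$, this forces $\xi'=\zeta'=0$. Thus $a=a'=0$, and \eqref{eq:va} gives $v=0$. This contradicts $y\ne0$, and proves the first assertion. In particular $\kappa_*\le201\ell$.

The inequality $\ell/7\le m_*$ is Theorem \ref{thm:lower}. For the remaining one we use the standard MINRES bound \cite{Greenbaum}
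\[
\frac{\|r_m\|_{\cP^{-1}}}{\|r_0\|_{\cP^{-1}}}\le2\left(\frac{\kappa(\cP)-1}{\kappa(\cP)+1}\right)^{\lfloor m/2\rfloor},
\]
which gives $m(\cP)\le2\lceil\kappa(\cP)\ln2\rceil\le3\kappa(\cP)$.
\end{proof}

\section{Inexact Schur complements that attain the optimal order}\label{sec:explicit}
In this section $\cA$ is the block tridiagonal matrix \eqref{eq:A}, and $S_0,\dots,S_N$ are SPD. Equivalently, $A_0$ is SPD and $\ker A_k\cap\ker B_k^T=\{0\}$ for $k\ge1$. In particular, $\wt S_k$ is SPD whenever $\wh S_{k-1}$ is. We write $X\simeq_cY$ for $c^{-1}Y\preceq X\preceq cY$.

Only the corners of $\cK$ will be needed. For $i<j$, let $\tau_{ij}=\|\cK_{UV}\|$ with $U=\{j,\dots,N\}$ and $V=\{0,\dots,i\}$. Choose $L\ge1$ such that
\begin{equation}\label{eq:L}
\tau_{ij}\le2^{-(j-i)/L}\quad\text{for all } i<j,\qquad\text{and put}\quad\eps=\frac1{10L}.
\end{equation}
The choice $L=\ell$ is always allowed.

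For an SPD matrix $X$, let $H_k(X)$ be the leading block of the inverse of the matrix of the form \eqref{eq:A} built from $X,A_{k+1},\dots,A_N$ and $B_{k+1},\dots,B_N$. That matrix is nonsingular, because its Schur complements are SPD. Consider also the backward recursion
\begin{equation}\label{eq:back}
T_N=0,\qquad C_k=A_k+T_k,\qquad T_{k-1}=B_k^TC_k^{-1}B_k .
\end{equation}
If the \emph{backward Schur complements} $C_k$ are SPD, for instance if all $A_k$ are, then $H_k(X)=(X+T_k)^{-1}$. By continuity, $0\preceq H_k(X)\preceq X^{-1}$ in all cases.

\begin{definition}\label{def:steered}
The preconditioner \eqref{eq:inexact} is called steered if, for every $k$,
\begin{equation}\label{eq:steer}
\wh S_k\simeq_{1+\eps/4}M_k,\qquad\text{where}\quad M_k=(1+\eps)\wt S_k-2\eps\,\wt S_kH_k(\wt S_k)\wt S_k .
\end{equation}
\end{definition}

The simplest choice is $\wh S_k=M_k$. If $T_k$ exists and is invertible, then
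\[
M_k=(1-\eps)\wt S_k+\eps\cdot2(\wt S_k^{-1}+T_k^{-1})^{-1},
\]
which is a short step from $\wt S_k$ towards its harmonic mean with $T_k$.

We will use the constants
\[
g=\frac{1+\eps/4}{1-\eps},\qquad \theta=\Big(\frac{1+\eps/4}{1+\eps}\Big)^{1/2},\qquad \rho=2^{-1/L}.
\]
Since $\eps\le1/10$, they satisfy
\begin{equation}\label{eq:const}
g\le1+1.4\eps,\qquad \rho^{-1}\ge1+6.9\eps,\qquad \theta^{-2}\le1+0.75\eps,\qquad 1-\theta^2\ge2\eps/3 .
\end{equation}
As $(1-\eps)\wt S_k\preceq M_k\preceq(1+\eps)\wt S_k$, every steered preconditioner satisfies
\begin{equation}\label{eq:weak}
\wh S_k\simeq_g\wt S_k,\qquad k=0,\dots,N .
\end{equation}

\subsection{A formula for the inverse}
In this and the next subsection we assume that all $C_k$ are SPD. Define
\begin{gather*}
F_k=C_k^{-1}B_k,\qquad \Phi_{ji}=F_jF_{j-1}\cdots F_{i+1},\qquad \Phi_{ii}=I,\\
\wt H_k=(\wt S_k+T_k)^{-1},\qquad \wh H_k=(\wh S_k+T_k)^{-1},\qquad G_k=(S_k+T_k)^{-1},\\
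\Theta_k=\wh H_k-\wt H_k,\qquad \wt Z_k=\wt H_k\wt S_k\wt H_k,\qquad \wh Z_k=\wh H_k\wh S_k\wh H_k .
\end{gather*}
The symbols $C,\wh H,\Theta,\wh Z$ without subscript denote the corresponding block diagonal matrices. Terms with subscript $-1$ are zero. Let $\cL$ be block unit lower bidiagonal, with $\cL_{k,k-1}=(-1)^kF_k$. Then $(\cL^{-1})_{ji}=\varsigma_j\varsigma_i\Phi_{ji}$ for $j\ge i$, where $\varsigma_j=\prod_{k=1}^j(-1)^{k+1}$.

\begin{lemma}\label{lem:id}
For arbitrary SPD matrices $\wh S_k$ in \eqref{eq:inexact},
\begin{align}
T_i&=\textstyle\sum_{k>i}\Phi_{ki}^TA_k\Phi_{ki},\label{eq:T}\\
\wt H_k&=C_k^{-1}-F_k\wh H_{k-1}F_k^T,\qquad \wt H_kB_k\wh S_{k-1}^{-1}=F_k\wh H_{k-1},\label{eq:H}\\
\wt Z_k&=\wt H_kA_k\wt H_k+F_k\wh Z_{k-1}F_k^T,\label{eq:Z}\\
\cA^{-1}&=\cL^{-1}J\wh H+J\wh H(\cL^{-T}-I)-\cL^{-1}J\Theta\cL^{-T}.\label{eq:inv}
\end{align}
\end{lemma}

\begin{proof}
Iterating $T_{k-1}=F_k^T(A_k+T_k)F_k$ gives \eqref{eq:T}. Since $\wt H_k^{-1}=C_k+B_k\wh S_{k-1}^{-1}B_k^T$, the first identity in \eqref{eq:H} is the Woodbury formula. The second follows from $\wt H_k^{-1}F_k=B_k\wh S_{k-1}^{-1}(\wh S_{k-1}+T_{k-1})$. Inserting it into the definition of $\wt Z_k$ gives \eqref{eq:Z}. Finally, block multiplication shows that $\cA=\cL^TJC\cL$, while \eqref{eq:H} gives
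\[
JC^{-1}=J\wh H-(\cL-I)J\wh H(\cL-I)^T-J\Theta .
\]
Multiplying by $\cL^{-1}$ on the left and by $\cL^{-T}$ on the right yields \eqref{eq:inv}.
\end{proof}

For the exact Schur complements, $\Theta=0$ and \eqref{eq:inv} reduces to the classical formula \cite{Meurant}
\begin{equation}\label{eq:green}
(\cA^{-1})_{ji}=\varsigma_j\varsigma_i(-1)^i\,\Phi_{ji}G_i,\qquad j\ge i .
\end{equation}

\subsection{How the steering produces decay}
We will show that the products $\Phi_{ji}$ decay in the norms defined by $\wh Z_k^{-1}$. By the definitions, the matrices
\begin{equation}\label{eq:orth}
\wh Z_k^{-1/2}\wh H_k\wh S_k^{1/2}\qquad\text{and}\qquad \wt Z_k^{-1/2}\wt H_k\wt S_k^{1/2}\qquad\text{are orthogonal.}
\end{equation}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:weak}. Then $\wh Z_k\simeq_g\wt Z_k$, $\ \wh S_k\preceq\wh Z_k^{-1}$, and
\begin{equation}\label{eq:Theta}
\|\wh Z_k^{-1/2}\Theta_k\wh Z_k^{-1/2}\|\le g-1,\qquad \|T_k^{1/2}\Theta_k\wt Z_k^{-1/2}\|\le(g-1)/2 .
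\end{equation}
At every index $k$ for which \eqref{eq:steer} holds,
\begin{equation}\label{eq:gain}
\wh Z_k^{-1}\preceq\theta^2\big(\wt Z_k^{-1}+4\eps T_k\big).
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscript $k$. For SPD $X$, let
\[
q(X)=X+2T+TX^{-1}T=4T+(X-T)X^{-1}(X-T).
\]
Then $\wh Z^{-1}=q(\wh S)$ and $\wt Z^{-1}=q(\wt S)$. The first expression shows that $q(X)\succeq X$, and that $X\simeq_cY$ implies $q(X)\simeq_cq(Y)$. This proves the first two claims. The second expression shows that $\|T^{1/2}\wh Z^{1/2}\|\le1/2$.

The singular values of $W=\wh S^{1/2}\wt S^{-1/2}$ lie in $[g^{-1/2},g^{1/2}]$. Since $\Theta=-\wh H(\wh S-\wt S)\wt H$, we get from \eqref{eq:orth}
\[
\|\wh Z^{-1/2}\Theta\wt Z^{-1/2}\|=\|W-W^{-T}\|\le(g-1)/\sqrt g ,
\]
and both bounds in \eqref{eq:Theta} follow.

To prove \eqref{eq:gain}, apply a congruence that makes $\wt S=I$ and $T$ diagonal. Let $t\ge0$ be a diagonal entry of $T$, and put $h=1/(1+t)$ and $s=1-2h$. The corresponding entry of $M$ is $1+\eps s$, and
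\[
\frac{q(1+\eps s)}{q(1)}=\frac{(1+\eps sh)^2}{1+\eps s}=1-\eps s^2\,\frac{1-\eps h^2}{1+\eps s}\le1-\frac{\eps s^2}{1+\eps}=\frac{1+\eps(1-s^2)}{1+\eps}.
\]
The inequality holds because $(1+\eps)(1-\eps h^2)-(1+\eps s)=\eps h\,(2-(1+\eps)h)\ge0$. Since $(1-s^2)q(1)=4t$, we obtain $q(M)\preceq(q(\wt S)+4\eps T)/(1+\eps)$. It remains to use $q(\wh S)\preceq(1+\eps/4)q(M)$.
\end{proof}

Inequality \eqref{eq:gain} is a contraction, apart from the term with $T_k$. The next lemma controls that term. It shows that the decay \eqref{eq:L} survives all errors of the size allowed by \eqref{eq:weak}.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:weak}. Then $\|T_j^{1/2}\Phi_{ji}\wh Z_i^{1/2}\|\le\frac43\rho^{j-i}$ for all $i\le j$.
\end{lemma}

\begin{proof}
Since $T_N=0$, we may fix $j<N$. Fix also a unit vector $v$, and for $k\le j$ put
\[
\xi_k=\Phi_{jk}^TT_j^{1/2}v,\qquad t_k=\|\wt Z_k^{1/2}\xi_k\|,\qquad a_k=\|A_k^{1/2}\wt H_k\xi_k\| .
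\]
By \eqref{eq:Z} and Lemma \ref{lem:step}, $t_k^2\le a_k^2+g\,t_{k-1}^2$. Hence $t_k\le(a_k^2+t_{k-1}^2)^{1/2}+(\sqrt g-1)t_{k-1}$, and induction gives
\begin{equation}\label{eq:t1}
t_i\le\Big(\sum_{k\le i}a_k^2\Big)^{1/2}+\frac{g-1}2\sum_{r<i}t_r .
\end{equation}

Next we compare with the exact Schur complements. By \eqref{eq:green}, the corner defining $\tau_{i,j+1}$ has blocks $A_r^{1/2}\Phi_{rj}\,\Phi_{jk}G_kA_k^{1/2}$ for $r>j$ and $k\le i$, up to signs of whole block rows and columns. In view of \eqref{eq:T}, its norm equals that of the block row $\big[T_j^{1/2}\Phi_{jk}G_kA_k^{1/2}\big]_{k\le i}$. Therefore
\begin{equation}\label{eq:t2}
\Big(\sum_{k\le i}\|A_k^{1/2}G_k\xi_k\|^2\Big)^{1/2}\le\tau_{i,j+1}\le\rho^{j+1-i}.
\end{equation}
The first identity in \eqref{eq:H} holds also with $G$ in place of $\wt H$ and $\wh H$. Subtracting the two versions, and iterating from $\wt H_0=G_0$, gives
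\[
\wt H_k\xi_k=G_k\xi_k+\sum_{r<k}(-1)^{k-r}\Phi_{kr}\Theta_r\xi_r .
\]
By Minkowski's inequality, \eqref{eq:t2}, \eqref{eq:T} and \eqref{eq:Theta},
\[
\Big(\sum_{k\le i}a_k^2\Big)^{1/2}\le\rho^{j+1-i}+\sum_{r<i}\|T_r^{1/2}\Theta_r\xi_r\|\le\rho^{j+1-i}+\frac{g-1}2\sum_{r<i}t_r .
\]
Together with \eqref{eq:t1}, this gives $t_i\le\rho^{j+1-i}+(g-1)\sum_{r<i}t_r$. By \eqref{eq:const}, $(g-1)/(\rho^{-1}-1)\le1/4$, so induction on $i$ yields $t_i\le\frac43\rho^{j+1-i}$. The claim follows from $\|\wh Z_i^{1/2}\xi_i\|\le\sqrt g\,t_i$ and $\sqrt g\,\rho\le1$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $i\le j$. Assume \eqref{eq:weak}, and assume \eqref{eq:steer} for $i<k\le j$. Then $\Psi_{ji}=\wh Z_j^{-1/2}\Phi_{ji}\wh Z_i^{1/2}$ satisfies $\|\Psi_{ji}\|\le\frac54\theta^{j-i}$.
\end{lemma}

\begin{proof}
For a unit vector $v$, let $e_k=\|\Psi_{ki}v\|^2$, so that $e_i=1$. By \eqref{eq:Z}, $\|\wt Z_k^{-1/2}F_k\wh Z_{k-1}^{1/2}\|\le1$. Evaluating \eqref{eq:gain} on the vector $\Phi_{ki}\wh Z_i^{1/2}v$ and using Lemma \ref{lem:stable}, we get
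\[
e_k\le\theta^2\Big(e_{k-1}+\frac{64}9\,\eps\rho^{2(k-i)}\Big),\qquad i<k\le j .
\]
By \eqref{eq:const}, $\rho^{-2}-\theta^{-2}\ge13\eps$. Summing the geometric series gives
\[
\theta^{-2(j-i)}e_j\le1+\frac{64\,\eps}{9(\rho^{-2}-\theta^{-2})}\le1+\frac{64}{117}<\frac{25}{16}.\qedhere
\]
\end{proof}

\subsection{Bounds for the eigenvalues of the preconditioned matrix}
The next theorem makes no assumption on the backward Schur complements.

\begin{theorem}\label{thm:explicit}
Let $\cA$ be the matrix \eqref{eq:A} with $S_0,\dots,S_N$ SPD, and let $L,\eps$ be as in \eqref{eq:L}. For every steered preconditioner, the eigenvalues of $\cP^{-1}\cA$ lie in
\[
[-2.14,\ -\eps/28]\ \cup\ [\eps/28,\ 2.14],
\]
and so $\kappa(\cP)\le600L$.
\end{theorem}

\begin{proof}
Let $E_k=\wh S_k^{-1/2}A_k\wh S_k^{-1/2}$ and $R_k=\wh S_k^{-1/2}B_k\wh S_{k-1}^{-1/2}$, with $R_0=0$. By \eqref{eq:weak}, $E_k+R_kR_k^T\preceq gI$. Hence
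\begin{equation}\label{eq:normQ}
|u^T\cQ u|\le\sum_k\big(u_k^TE_ku_k+\|R_k^Tu_k\|^2+\|u_{k-1}\|^2\big)\le(1+g)\|u\|^2 ,
\end{equation}
and $\|\cQ\|\le2.14$.

To bound $\cQ^{-1}$, assume first that all $C_k$ are SPD. The lower triangular matrix $\cW=\wh Z^{-1/2}\cL^{-1}\wh Z^{1/2}$ has blocks $\pm\Psi_{ji}$. Summing over its block diagonals, and using Lemma \ref{lem:decay} and $1-\theta\ge\eps/3$, we see that $\|\cW\|$ and $\|\cW-I\|$ are at most $15/(4\eps)$. By Lemma \ref{lem:step} and \eqref{eq:orth},
\[
\|\cP^{1/2}\wh Z^{1/2}\|\le1,\qquad \|\wh Z^{-1/2}\wh H\cP^{1/2}\|=1,\qquad \|\wh Z^{-1/2}\Theta\wh Z^{-1/2}\|\le1.4\eps .
\]
Multiplying \eqref{eq:inv} on both sides by $\cP^{1/2}$ therefore gives
\[
\|\cQ^{-1}\|\le\|\cW\|+\|\cW-I\|+1.4\eps\|\cW\|^2\le28/\eps .
\]

In the general case, replace every $A_k$ by $A_k+tI$ with $t>0$. Let $L(t)$ be the least number not smaller than $L$ for which \eqref{eq:L} holds for the new matrix, and put $\eps(t)=1/(10L(t))$. Since the numbers $\tau_{ij}\in[0,\frac12]$ depend continuously on $t$, we have $L(t)\to L$ as $t\to0$. Define recursively
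\[
\wh S_k(t)=M_k(t)^{1/2}\big(M_k^{-1/2}\wh S_kM_k^{-1/2}\big)M_k(t)^{1/2}.
\]
This is a steered preconditioner for the new matrix, and it tends to $\cP$ as $t\to0$. The bound passes to the limit.
\end{proof}

With $L=\ell$, Theorem \ref{thm:main} shows that both $\kappa(\cP)$ and $m(\cP)$ are within absolute factors of their optimal values.

\begin{Remark}
The decay length need not be known. Condition \eqref{eq:L} holds for all $L\ge\ell$, and $\ell\le N$. So at least one of the values $L=1,2,4,\dots,2^{\lceil\log_2N\rceil}$ gives $\kappa(\cP)\le1200\,\ell$.
\end{Remark}

\subsection{Handling errors in the backward sweep}
Definition \ref{def:steered} refers to the exact matrices $T_k$. We now show that these too may be replaced by the output of an inexact recursion of the type \eqref{eq:inexact}.

\begin{theorem}\label{thm:both}
Let $\cA$ be the matrix \eqref{eq:A} with all $S_k$ and all $C_k$ SPD. Let $L,\eps$ be as in \eqref{eq:L}, and put $\eta=\eps/100$. Suppose that $\wh T_N=0$ and
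\begin{align*}
\wh T_{k-1}&\simeq_{1+\eta}\wt T_{k-1}:=B_k^T(A_k+\wh T_k)^{-1}B_k, && k=N,\dots,1,\\
\wh S_k&\simeq_{1+\eta}M_k':=(1+\eps)\wt S_k-2\eps\,\wt S_k(\wt S_k+\wh T_k)^{-1}\wt S_k, && k=0,\dots,N .
\end{align*}
Then the preconditioner \eqref{eq:inexact} is steered, and so $\kappa(\cP)\le600L$.
\end{theorem}

\begin{proof}
By induction, $\wh T_k$ is within a finite factor of $T_k$, so both recursions are well defined. Condition \eqref{eq:weak} holds because $(1-\eps)\wt S_k\preceq M_k'\preceq(1+\eps)\wt S_k$. Put $\wt H_k'=(\wt S_k+\wh T_k)^{-1}$ and $\wh H_k'=(\wh S_k+\wh T_k)^{-1}$, and define
\[
\wt Y_k=\wt H_k^{-1}(\wt H_k'-\wt H_k)\wt H_k^{-1},\qquad \wh Y_k=\wh H_k^{-1}(\wh H_k'-\wh H_k)\wh H_k^{-1},\qquad |Y|_k=\|\wh Z_k^{1/2}Y\wh Z_k^{1/2}\| .
\]

We derive two identities. With $\Delta=T_k-\wh T_k$, we have $\wt Y_k=\Delta+\Delta\wt H_k'\Delta$ and $\wh Y_k=\Delta+\Delta\wh H_k'\Delta$. Also $\wt Y_k\wt H_k=\Delta\wt H_k'$ and $\wh H_k\wh Y_k=\wh H_k'\Delta$. Hence
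\begin{equation}\label{eq:Y1}
\wt Y_k-\wh Y_k=\Delta\wt H_k'(\wh S_k-\wt S_k)\wh H_k'\Delta=-\wt Y_k\Theta_k\wh Y_k .
\end{equation}
Next, the Woodbury formula and the second identity in \eqref{eq:H} give
\[
(\wh S_{k-1}+\wt T_{k-1})^{-1}-\wh H_{k-1}=-\wh S_{k-1}^{-1}B_k^T(\wt H_k'-\wt H_k)B_k\wh S_{k-1}^{-1}=-\wh H_{k-1}F_k^T\wt Y_kF_k\wh H_{k-1}.
\]
Therefore
\begin{equation}\label{eq:Y2}
\wh Y_{k-1}=\Xi_{k-1}-F_k^T\wt Y_kF_k,\qquad\text{where}\quad \Xi_k=\wh H_k^{-1}\big(\wh H_k'-(\wh S_k+\wt T_k)^{-1}\big)\wh H_k^{-1}.
\end{equation}
The two inverses subtracted in $\Xi_k$ are within a factor $1+\eta$ of each other, and are bounded above by $\wh S_k^{-1}$. So $|\Xi_k|_k\le\eta$ by \eqref{eq:orth}. We set $\Xi_N=0$.

Suppose that $|\wh Y_j|_j\le1/25$ at some index $j$. Then \eqref{eq:Y1} and \eqref{eq:Theta} give $|\wt Y_j|_j\le1/24$ and $|\wt Y_j-\wh Y_j|_j\le\eps/400$. Moreover,
\[
\|\wt S_j^{1/2}(\wt H_j'-\wt H_j)\wt S_j^{1/2}\|=\|\wt Z_j^{1/2}\wt Y_j\wt Z_j^{1/2}\|\le g/24\le1/20 .
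\]
Thus $\pm(M_j'-M_j)\preceq\frac\eps{10}\wt S_j\preceq\frac\eps9M_j$. Since $(1+\eta)/(1-\eps/9)\le1+\eps/4$, condition \eqref{eq:steer} holds at $j$.

It remains to prove $|\wh Y_k|_k\le1/25$, which we do by downward induction, starting from $\wh Y_N=0$. Assume it for all $j>k$. Iterating \eqref{eq:Y2} gives
\[
\wh Y_k=\Xi_k+\sum_{j>k}(-1)^{j-k}\,\Phi_{jk}^T\big(\Xi_j+\wt Y_j-\wh Y_j\big)\Phi_{jk}.
\]
Lemma \ref{lem:decay} applies to every $\Psi_{jk}$, because \eqref{eq:steer} holds at all indices greater than $k$. By \eqref{eq:const},
\[
|\wh Y_k|_k\le\Big(\frac\eps{100}+\frac\eps{400}\Big)\frac{25}{16(1-\theta^2)}\le\frac{\eps}{80}\cdot\frac{75}{32\,\eps}<\frac1{25}.\qedhere
\]
\end{proof}

\section{Comparison with the exact Schur complements and examples}\label{sec:examples}
The decay length also shows when $\cP_D$ itself is close to optimal. The relevant quantity is the least eigenvalue of the matrices $S_k^{-1}A_k$, one of the indicators used in \cite{BMP}. It enters only through its logarithm.

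\begin{proposition}\label{prop:exact}
Let $\cA$ be the matrix \eqref{eq:A} with SPD Schur complements. If $A_k\succeq\alpha S_k$ for all $k$ and some $\alpha\in(0,1]$, then
\[
\kappa(\cP_D)\le4\ell\log_2(4/\alpha)\le84\,\kappa_*\log_2(4/\alpha).
\]
\end{proposition}

\begin{proof}
Take $\wh S_k=\wt S_k=S_k$. Then \eqref{eq:normQ} holds with $g=1$, so $\|\cQ\|\le2$. By \eqref{eq:Z}, $\|\Psi_{ji}\|\le1$. Hence \eqref{eq:green}, \eqref{eq:orth} and $S_j\preceq\wh Z_j^{-1}$ show that every block of $\cQ^{-1}$ has norm at most $1$. For $j\ne i$ we also have $\|(\cQ^{-1})_{ji}\|\le\alpha^{-1}\|\cK_{ji}\|$. Summing over the block diagonals gives
\[
\|\cQ^{-1}\|\le1+2\int_0^\infty\min\{1,\alpha^{-1}2^{-x/\ell}\}\,dx\le2\ell\log_2(4/\alpha).
\]
The second inequality of the statement follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Vanishing diagonal blocks}
Let $A_0$ be SPD, let $A_1,\dots,A_N$ vanish, and let all $B_k$ have full row rank. This is the setting of the random tests in \cite[Section 6]{BMP}. Here $\cK$ has only one nonzero block, so $\ell=1$. Every steered preconditioner with $\eps=1/10$ has $\kappa(\cP)\le600$, and this allows a relative error of $1/40$ at each step. By contrast, $\kappa(\cP_D)$ equals \eqref{eq:SZ}.

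Without steering, errors of any fixed size can accumulate exponentially. For $c>1$, take $\wh S_k=c^{(-1)^k}\wt S_k$. Then $\wh S_k=c^{(-1)^k(k+1)}S_k$. For even $N$, the last diagonal block of $\cQ^{-1}$ is $c^{N+1}I$, while the first diagonal block of $\cQ$ is $c^{-1}I$. Hence $\kappa(\cP)\ge c^N$. Adding a sufficiently small positive multiple of $I$ to every $A_k$ keeps $\ell=1$ and $\kappa(\cP)\ge c^N/2$, and puts the example within the scope of Theorem \ref{thm:both}.

\subsection{Regularization at both ends}
Take scalar blocks, with $B_k=1$, $A_0=1$, $A_N=t>0$, and all other $A_k=0$. Then $|\det\cA|=1+t$, so $|\cK_{N0}|=|\cK_{0N}|=\sqrt t/(1+t)$. The other off-diagonal entries of $\cK$ vanish. Therefore
\[
\ell=\max\Big\{1,\ \frac N{\log_2(t^{1/2}+t^{-1/2})}\Big\},
\]
and both $\kappa_*$ and $m_*$ are of order $1+N/(1+|\log t|)$. For $t=1$, every preconditioner needs at least $N/7$ steps to halve some residual. In this case the growth with $N$ is a property of the matrix.

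\subsection{A cycle}
The tree cannot be replaced by an arbitrary bipartite graph in Theorem \ref{thm:main}. Consider, with four scalar blocks and $t>0$,
\[
\cA=\begin{bmatrix}0&B^T\\B&0\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\1&1+t\end{bmatrix}.
\]
Here $\cK=0$. The products $\cQ_{jk}(\cQ^{-1})_{kj}$ do not depend on the diagonal preconditioner, and one of them has modulus $1/t$. Hence $\kappa_*\ge1/t$.

\section{Conclusions}\label{sec:end}
For a nonsingular multiple saddle-point matrix on a tree, the decay length $\ell$ determines, up to absolute constants, both the best condition number and the best worst-case MINRES halving time over all SPD block diagonal preconditioners. In the block tridiagonal case with SPD Schur complements, a steered version of the inexact recursion attains this order, which the exact Schur complements can miss by a factor of order $N$. The accuracy it requires at each step is of order $1/\ell$, whatever the number of blocks.

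On general trees we obtain a preconditioner of optimal order only as a solution of the matrix inequality \eqref{eq:lmi}. We have not tested the steered preconditioner numerically. Like $\cP_D$, it is an ideal preconditioner, whose blocks must be approximated by problem-dependent means in large applications.

\end{document}
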